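\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\allowdisplaybreaks

\let\pa\partial
\let\na\nabla
\let\eps\varepsilon
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Point-source limit of chemotactic walkers]{Point-source limit of self-attracting chemotactic walkers: Friction and a deterministic wiring law}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A system of stochastic walkers (growth cones and somas), which communicate through the chemicals they emit, is analyzed as the width $\sqrt\eps$ of the Gaussian sources tends to zero. The coefficients are constant, the walkers start at distinct points, and each cone is attracted by its own emissions, with arbitrary strength. In two dimensions, for noise below a threshold independent of $\eps$, the cones are shown to freeze at the rate $1/\log(1/\eps)$. On the time scale $\log(1/\eps)$ and until the first collision, they follow an explicit ordinary differential equation, with Gaussian fluctuations. In dimension $d\ge3$, the limit equation is derived on the time scale $\eps^{1-d/2}$ for every noise intensity, provided that each walker starts in its stationary chemical cloud. If the cones stop on contact and the contacts of the limit equation are simple and transversal, the resulting wiring diagram is asymptotically deterministic.
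\end{abstract}

\maketitle

\section{Introduction}

Developing neurons find each other by means of growth cones, the motile tips of their neurites. In the self-wiring model of Segev and Ben-Jacob \cite{SeBe00}, the cones are random walkers that release chemicals from point sources and react to the resulting gradients. Geltner and J\"ungel \cite{GeJu25} replaced the point sources by a mollifier and proved that the system is well posed. They observed numerically that the cones stall when the mollifier shrinks. In this paper, we determine the dynamics that remains in this limit, for constant coefficients and self-attracting cones.

Let $X_1,\ldots,X_g\in\R^d$ be the positions of the growth cones, and let the somas $X_j\equiv x_j$, $g<j\le m$, be at rest. The positions and the concentrations $c_1,\ldots,c_n$ solve
\begin{align}
  & \dd X_j = \Big(f_j+\sum_{i=1}^n b_{ji}\na c_i(X_j,t)\Big)\dd t
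  + \sigma_j\dd W_j, \quad X_j(0)=x_j, \quad j=1,\ldots,g, \label{1.X} \\
  & \pa_t c_i - D_i\Delta c_i + \lambda_i c_i
  = \sum_{j=1}^m a_{ij}\,p_\eps(x-X_j(t))
  \quad\mbox{in }\R^d, \quad i=1,\ldots,n. \label{1.c}
\end{align}
Here $p_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/(4s)}$, the $W_j$ are independent Brownian motions, and the $f_j$ are constant external forces. We define $c_i$ by Duhamel's formula. Then \eqref{1.X} is a path-dependent equation with Lipschitz drift and has a unique strong solution, as in \cite{GeJu25}.

The limit $\eps\to0$ is singular because a cone evaluates the gradient at the center of its own source. In \cite[Prop.~8]{GeJu25}, one planar walker without noise and degradation is pulled by a constant force. Under the hypotheses that its velocity is eventually monotone and has a positive limit that is bounded in $\eps$, this limit is shown to vanish as $\eps\to0$. This leaves open the effect of the noise, the rate of freezing, and the question whether several walkers can still find each other.

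A single cell moving in its own secretion has been studied in physics by formal and numerical methods \cite{TsGe04,Gri05,STL09}. The closest work is that of Romano and Gambassi \cite{RoGa25}. They identified the divergent part of the self-force as a friction, computed its coefficient for $d=2,3$, and predicted a logarithmic slowdown in the plane. Our friction coefficients agree with theirs. In the rigorous theory of Keller--Segel particles with point sources, the self-interaction is deleted \cite{FoTo22}, or it is cut off and made negligible by the mean-field scaling \cite{HYCZ26}. The latter work also shows that the self-force without cutoff is not absolutely convergent along Brownian paths. For the related planar self-repelling polymer, an invariance principle is proved in \cite{CaGi24} with a coupling that vanishes together with the mollifier. Motion laws on a logarithmic time scale are familiar from Ginzburg--Landau vortices \cite{Lin96,JeSo98}. We are not aware of an earlier rigorous point-source limit for \eqref{1.X}--\eqref{1.c} with fixed coupling and fixed noise.

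We prove that each cone acquires a friction of order $\log(1/\eps)$ for $d=2$ and $\eps^{1-d/2}$ for $d\ge3$. When time is accelerated by this factor, the cones follow an explicit ordinary differential equation until they collide. Thus point sources slow down the wiring process and make it deterministic, but they do not suppress it. The coupling strength is arbitrary. For $d=2$, the noise has to be below a threshold independent of $\eps$, and we also obtain the fluctuations. For $d\ge3$, the noise is arbitrary, but the initial concentrations have to be prepared. The results are stated in Section \ref{sec.main}. A single forced walker is analyzed in Section \ref{sec.two} for $d=2$ and in Section \ref{sec.three} for $d\ge3$. The proofs are completed in Section \ref{sec.proof}.


\section{The limit $\eps\to0$}\label{sec.main}

We impose the following assumptions:
\begin{itemize}
\item[\rm (A1)] The parameters $D_i,\lambda_i>0$, $\sigma_j\ge0$, $a_{ij},b_{ji}\in\R$, and $f_j\in\R^d$ are constant.
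\item[\rm (A2)] The points $x_1,\ldots,x_m$ are distinct, and $c_1^0,\ldots,c_n^0\in C_b^2(\R^d)$.
\item[\rm (A3)] For each $j\le g$, the numbers $\beta_{ji}=b_{ji}a_{ij}$, $i=1,\ldots,n$, are nonnegative and not all zero.
\end{itemize}
Assumption (A3) only concerns the reaction of a cone to its own emissions. Different walkers may attract or repel each other, and they need not do so reciprocally. We define the time scale $L$ and the friction coefficients $\kappa_j$ by
\begin{align*}
  L&=\log\frac1\eps, & \kappa_j&=\frac{1}{8\pi}\sum_{i=1}^n\frac{\beta_{ji}}{D_i^2}
  &&\mbox{if }d=2, \\
  L&=\eps^{1-d/2}, & \kappa_j&=\frac{2}{(4\pi)^{d/2}d(d-2)}
  \sum_{i=1}^n\frac{\beta_{ji}}{D_i^2} &&\mbox{if }d\ge3.
\end{align*}
Let $\Gamma_i=\int_0^\infty e^{-\lambda_i\tau}p_{D_i\tau}\dd\tau$ be the Green function of $\lambda_i-D_i\Delta$. The wiring law is the system
\begin{align}\label{2.Y}
  \kappa_jY_j' = V_j(Y) := f_j+\sum_{l\neq j}\sum_{i=1}^n
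  b_{ji}a_{il}\na\Gamma_i(Y_j-Y_l), \quad Y_j(0)=x_j, \quad j\le g,
\end{align}
with $Y_j\equiv x_j$ for $j>g$. Its solution exists until the first collision time $T_c\in(0,\infty]$. We write $\Rightarrow$ for convergence in law with respect to locally uniform convergence and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{theorem}[Two dimensions]\label{thm.two}
Let $d=2$, let {\rm (A1)--(A3)} hold, and let $c_i(0)=c_i^0$. There exist $\sigma_j^*>0$, depending only on $(\beta_{ji},D_i,\lambda_i)_{i\le n}$, with the following property. If $\sigma_j\le\sigma_j^*$ for all $j\le g$, there are constants $\bar\sigma_j\ge\sigma_j$ such that the following holds as $\eps\to0$, where $B_1,\ldots,B_g$ are independent Brownian motions.
\begin{itemize}
\item[\rm (i)] {\em Freezing.} Jointly for $j\le g$,
\begin{align*}
  \kappa_jL\big(X_j(t)-x_j\big)\ \Rightarrow\ \int_0^tF_j^0(s)\dd s+\bar\sigma_jB_j(t),
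\end{align*}
where
\begin{align*}
  F_j^0(t)=f_j+\sum_{i=1}^nb_{ji}\Big(e^{-\lambda_it}(p_{D_it}*\na c_i^0)(x_j)
  +\sum_{l\ne j}a_{il}\int_0^te^{-\lambda_i\tau}\na p_{D_i\tau}(x_j-x_l)\dd\tau\Big).
\end{align*}
\item[\rm (ii)] {\em Wiring law.} For $T<T_c$, we have $\sup_{t\le T}|X(Lt)-Y(t)|\to0$ in probability. Moreover, $\sqrt L(X(L\,\cdot)-Y)\Rightarrow\Xi$ on $[0,T]$, where $\Xi(0)=0$, $\Xi_j=0$ for $j>g$, and
\begin{align*}
  \kappa_j\dd\Xi_j=DV_j(Y)\Xi\,\dd t+\bar\sigma_j\dd B_j, \quad j\le g.
\end{align*}
\item[\rm (iii)] {\em Asymptotic velocity.} If $m=g=1$, then, with $C$ independent of $\eps$,
\begin{align*}
  \limsup_{t\to\infty}\Big\|\frac{X_1(t)}{t}-\frac{f_1}{\kappa_1L}\Big\|_2\le\frac{C}{L^2}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{theorem}[Higher dimensions]\label{thm.three}
Let $d\ge3$, let {\rm (A1)--(A3)} hold with arbitrary $\sigma_j\ge0$, and let $c_i(0)=c_i^0+\sum_{j=1}^ma_{ij}(p_\eps*\Gamma_i)(\cdot-x_j)$. Then, for $T<T_c$, we have $\sup_{t\le T}|X(Lt)-Y(t)|\to0$ in probability as $\eps\to0$.
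\end{theorem}

The simulations in \cite{GeJu25} use a contact rule: A cone becomes inactive, i.e., it stops moving and emitting, once it is within distance $r_0$ of another walker. We then call the two walkers connected. The same rule can be imposed on \eqref{2.Y}, by stopping the inactive cones and deleting them from the sum. A contact of \eqref{2.Y} is {\em simple} if only one pair becomes connected at that time. It is {\em transversal} if the distance of this pair has a negative left derivative.

\begin{corollary}[Deterministic wiring diagram]\label{cor.wire}
In the setting of Theorem \ref{thm.two} or \ref{thm.three}, impose the contact rule with $0<r_0<\min_{j\ne l}|x_j-x_l|$. Let $T>0$, and assume that all contacts of \eqref{2.Y} in $[0,T]$ are simple, transversal, and occur before $T$. Then $\sup_{t\le T}|X(Lt)-Y(t)|\to0$ in probability. With probability tending to one, the connections formed by $X$ until time $LT$ are those formed by $Y$ until time $T$, in the same order.
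\end{corollary}

The thresholds $\sigma_j^*$ come from a compactness argument. We do not know whether Theorem \ref{thm.two} holds for large noise, and we do not compute $\bar\sigma_j$. The time- and concentration-dependent coefficients of \cite{GeJu25} are not covered.

We explain the strategy for $d=2$. The self-force is the sum of a linear memory friction and a cubic remainder. In the plane, parabolic rescaling leaves both the coupling and the noise unchanged. Hence, however small the noise is, the remainder is large on a positive fraction of the time intervals of length $\eps$, and it cannot be neglected pathwise. We keep it and show that it acts as part of the noise. The main step is a stability estimate for two solutions driven by the same Brownian motion (Proposition \ref{prop.stab}). Its proof uses a random weight that records the recent large increments on all dyadic scales. Whenever a large increment amplifies a perturbation, the decay of the weight compensates for it. Stability implies that the increments are smaller than diffusive by a logarithm, and this implies stability on a time interval of twice the length. The weight is a multiscale variant of Bielecki's norm and of the exponential Lyapunov weights in \cite{HaMa08}.


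\section{A single walker in the plane}\label{sec.two}

Let $d=2$. We fix one cone, omit its index, and collect all other influences in a continuous force $F$, adapted to a filtration $(\F_t)$ for which $W$ is a Brownian motion:
\begin{align}\label{3.macro}
  \dd X=\Big(\sum_{i=1}^n\beta_i\int_0^te^{-\lambda_i\tau}
  \na p_{\eps+D_i\tau}\big(X(t)-X(t-\tau)\big)\dd\tau+F(t)\Big)\dd t+\sigma\dd W.
\end{align}
This section is devoted to the following result, in which $\osc_IX=\sup_{s,t\in I}|X(t)-X(s)|$.

\begin{proposition}[Friction law]\label{prop.fric}
There exists $\sigma^*>0$, depending only on $(\beta_i,D_i,\lambda_i)$, such that for $\sigma\le\sigma^*$ and small $\eps$, there are numbers $\bar\sigma\ge\sigma$ (independent of $\eps$) and $\gamma=\kappa L+O(1)$ and a process $Z_\eps$, which is a function of $W$ only, with the following properties.
\begin{itemize}
\item[\rm (a)] $\|Z_\eps(t)\|_2\le C\sqrt{1+t}$, and $S^{-1/2}Z_\eps(S\,\cdot)\Rightarrow\bar\sigma B$ for any choice of $S=S_\eps\ge1$.
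\item[\rm (b)] If $|F|\le K$, then $\|X(t+h)-X(t)\|_4\le C\sqrt{\eps+h}$ for $h\le1$, and $\|\osc_{[t,t+1]}X\|_4\le C/L$.
\item[\rm (c)] If in addition $\|F(t+h)-F(t)\|_4\le K'\sqrt{\eps+h}$ for $t\ge0$, $h\le1$, then for all $S\ge1$,
\begin{align*}
  \Big\|\sup_{t\le S}\Big|\gamma\big(X(t)-X(0)\big)-\int_0^tF\dd s-Z_\eps(t)\Big|\Big\|_2\le\frac{CS}{L}.
\end{align*}
\end{itemize}
The constant $C$ and the required smallness of $\eps$ may depend on $K$ and $K'$.
\end{proposition}

\subsection*{Rescaling and the linear part}

We replace $X(t)$ by $\eps^{-1/2}(X(\eps t)-X(0))$ and rescale $W$ in the same way. Functions of time are extended by zero to $t<0$, and $\delta_\tau X(t)=X(t)-X(t-\tau)$. For $0\le\eps\le1$, we study
\begin{align}\label{3.X}
  \dd X=\Big(-\int_0^\infty G(\tau,\delta_\tau X(t))\dd\tau+F(t)\Big)\dd t+\sigma\dd W,
  \quad X(0)=0,
\end{align}
where
\begin{align*}
  G(\tau,x)=\sum_{i=1}^nw_i(\tau)e^{-|x|^2/(4(1+D_i\tau))}x, \quad
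  w_i(\tau)=\frac{\beta_ie^{-\eps\lambda_i\tau}}{8\pi(1+D_i\tau)^2}.
\end{align*}
The part $\tau>t$ of the integral is absent from \eqref{3.macro} and will be compensated by the force. We set
\begin{align*}
  & w=\sum_{i=1}^nw_i, \quad k(t)=\int_t^\infty w\dd\tau, \quad
  \ell(t)=\log(e+t\wedge\eps^{-1}), \quad \rho(t)=\frac{\sqrt{1+t}}{\ell(t)^{3/4}}, \\
  & N(\tau,x)=w(\tau)x-G(\tau,x), \quad
  N[X](t)=\int_0^\infty N(\tau,\delta_\tau X(t))\dd\tau,
\end{align*}
and, for $\eps>0$, $\gamma=1+\int_0^\infty k\dd t=\kappa L+O(1)$. The functions $\rho$ and $\sqrt{1+t}/\ell(t)$ are nondecreasing. We use without comment that $\ell$ is slowly varying, uniformly in $\eps$. Unless indicated otherwise, the constants $C,c>0$ depend only on $(\beta_i,D_i,\lambda_i)$. Direct computation gives
\begin{align}
  & (1+\tau)^{3/2}|G|+(1+\tau)^2(|\na G|+w)+(1+\tau)^{5/2}|\pa_\tau G|\le Ce^{-c\eps\tau}, \label{3.G} \\
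  & |\na N(\tau,x)|\le Cw(\tau)\min\Big\{1,\frac{|x|^2}{1+\tau}\Big\}, \qquad
  1+\int_0^t\tau w\dd\tau\ge c\ell(t). \label{3.N}
\end{align}

Let $r$ be the resolvent of $k$, defined by $r+k*r=k$, where $*$ now denotes convolution in time. Set $R(t)=1-\int_0^tr\dd s$ for $t\ge0$ and $R_\tau=\delta_\tau R$. The integrated form of \eqref{3.X} is
\begin{align}\label{3.int}
  X+k*X=\sigma W+\int_0^\cdot(F+N[X])\dd s.
\end{align}
Thus two solutions $X,\bar X$ with the same $W$ and with forces $F,\bar F$ satisfy
\begin{align}\label{3.diff}
  X-\bar X=R*(\phi+M), \quad\mbox{where }\phi=F-\bar F,\quad M=N[X]-N[\bar X].
\end{align}

\begin{lemma}\label{lem.R}
The function $R$ is nonincreasing on $[0,\infty)$, and
\begin{align}\label{3.R}
  0\le R\le\frac C\ell, \quad 0\le r(t)\le\frac{C}{(1+t)\ell(t)}, \quad
  \int_0^t|R_\tau|\dd u\le2\int_0^{t\wedge\tau}R\dd u\le\frac{C(t\wedge\tau)}{\ell(t\wedge\tau)}.
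\end{align}
If $v\ge1$ and a process $\phi$ satisfies
\begin{align}\label{3.reg}
  \int_0^t\|\phi\|_4\dd s\le Q, \quad
  \int_0^t\|\delta_h\phi\|_4\dd s\le Q\Big(\frac{1+h}{v}\Big)^{1/8}\quad\mbox{for }0\le h\le v,
\end{align}
then $\int_0^t\|(R*\phi)'\|_4\dd s\le CQ/\ell(v)$.
\end{lemma}

\begin{proof}
The kernel $k$ is completely monotone. The resolvent of such a kernel is completely monotone and has integral at most one \cite[Chap.~5, Theorem 3.1]{GLS90}. So $r$ and $R$ are nonnegative and nonincreasing. From $R+k*R=1$ and $r+k*r=k$, we obtain
\begin{align}\label{3.Rk}
  R(t)\Big(1+\int_0^tk\dd s\Big)\le1, \quad r(t)\Big(1+\int_0^tk\dd s\Big)\le k(t).
\end{align}
This gives the first two bounds in \eqref{3.R}. The third one follows by telescoping. For the last claim, we integrate the norm of
\begin{align*}
  (R*\phi)'(s)=R(v)\phi(s)+\int_0^vr(h)\delta_h\phi(s)\dd h-\int_v^\infty r(h)\phi(s-h)\dd h
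\end{align*}
and use $\int_v^\infty r\dd h\le R(v)$ and $\int_0^vr(h)(1+h)^{1/8}\dd h\le Cv^{1/8}/\ell(v)$.
\end{proof}

Solutions can be restarted. For $s\ge0$, the path $\theta_sX(t)=X(s+t)-X(s)$, $t\ge0$, solves \eqref{3.X} with the noise $\theta_sW$ and the force $F(s+\cdot)+\phi_s$, where
\begin{align}\label{3.phis}
  \phi_s(t)=\int_0^\infty\big[G(t+y,\theta_sX(t))-G\big(t+y,\theta_sX(t)+\delta_yX(s)\big)\big]\dd y.
\end{align}
We fix $K_0$ such that $\int_t^\infty\sup_x|G|\dd\tau\le\frac12K_0(1+t)^{-1/2}$. Then $|\phi_s(t)|\le K_0(1+t)^{-1/2}$, whatever the past is.

Let $\vartheta\in(0,1]$ and $T_*=\vartheta/\eps$. A solution is {\em of class $K$} if its force satisfies $|F(t)|\le K(1+t\wedge T_*)^{-1/2}$. Restarting a solution of class $K_0$ gives a solution of class $2K_0$. The meaning of ``$\eps$ small'' may depend on $\vartheta$. Constants depend on $\vartheta$ only if they are written as $C_\vartheta$.

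\subsection*{Two deterministic estimates}

The next two lemmas allow us to treat couplings of arbitrary strength.

\begin{lemma}\label{lem.bar}
Let $\sigma=0$ and $|F(t)|\le K(1+t)^{-1/2}$ on $[0,T]$. Then $|X(t)|\le C_K\sqrt{1+t}/\ell(t)$ on $[0,T]$, where $C_K$ is independent of $T$ and $\eps\in[0,1]$.
\end{lemma}

\begin{proof}
Write $G(\tau,\delta_\tau X(t))=\tilde w(t,\tau)\delta_\tau X(t)$, and suppose that $\tilde w\ge c_0w$ for some $c_0\ge0$. Let $\psi>0$ be a concave increasing $C^1$ function with
\begin{align*}
  \psi'(t)\Big(1+c_0\int_0^t\tau w\dd\tau\Big)>|F(t)|.
\end{align*}
We claim that $|X|<\psi$. Otherwise, let $t$ be the first time of equality and $\mathbf e=X(t)/|X(t)|$. Then $\mathbf e\cdot\delta_\tau X(t)$ is at least $\tau\psi'(t)$ for $\tau\le t$ and is positive for $\tau>t$. This gives the contradiction
\begin{align*}
  \psi'(t)\le\mathbf e\cdot X'(t)\le-c_0\psi'(t)\int_0^t\tau w\dd\tau+|F(t)|.
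\end{align*}
With $c_0=0$, we find $|X(t)|\le3K\sqrt{1+t}$. Applied to the restarted solutions, this shows that $|\delta_\tau X(t)|\le3(K+K_0)\sqrt{1+\tau}$. Hence we may take $c_0>0$. By \eqref{3.N}, the function $\psi(t)=1+C\int_0^t(1+u)^{-1/2}\ell(u)^{-1}\dd u$ is then admissible for large $C$.
\end{proof}

We measure the recent activity of the noise by
\begin{align*}
  \zeta_0(s,t)=\sup_{s\le a\le b\le t}e^{-(t-a)}\sigma|W(b)-W(a)|, \quad
  \zeta_0(t)=e^{-t}+\zeta_0(0,t).
\end{align*}

\begin{lemma}\label{lem.small}
For $\omega,T_0>0$, there exists $\alpha>0$ with the following property. If $\eps\le\alpha$ and $T_*\ge1/\alpha$, every solution of class $2K_0$ satisfies $\sup_{\tau\le T_0}|\delta_\tau X(t)|^2\le\omega/2$ at all times $t$ with $\zeta_0(t)\le\alpha$.
\end{lemma}

\begin{proof}
We prove this for arbitrary continuous paths in place of $\sigma W$. Suppose that it fails along a sequence $\alpha\to0$. The corresponding times tend to infinity. Seen backward from these times, the forces and the increments of the noise tend to zero locally uniformly. The drifts are bounded, and the tails of the $\tau$-integrals are uniformly small by \eqref{3.G}. The Arzel\`a--Ascoli theorem yields a nonconstant solution to
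\begin{align*}
  X'(t)=-\int_0^\infty G\big(\tau,X(t)-X(t-\tau)\big)\dd\tau, \quad -\infty<t\le0,
\end{align*}
with $\eps=0$. We show that no such solution exists.

First, every solution to \eqref{3.X} with $\eps=\sigma=0$ satisfies
\begin{align}\label{3.energy}
  \int_0^t|X'|^2\dd s\le\int_0^t|F|^2\dd s.
\end{align}
Indeed, for $\xi\in\R^2\setminus\{0\}$, set $a=D_i|\xi|^2$, $z(t)=e^{-{\rm i}\xi\cdot X(t)}$, $q(t)=\int_0^\infty e^{-a\tau}z(t-\tau)\dd\tau$, and $y=z-aq$, where $z=1$ for $t<0$. Then $y(0)=0$ and $y'=z'-ay$. By Fourier inversion, the scalar product of $X'$ with the self-force of the $i$th chemical equals $\beta_i(2\pi)^{-2}\int_{\R^2} e^{-|\xi|^2}\operatorname{Re}(\bar z'q)\dd\xi$. Since $|z|=1$,
\begin{align*}
  \operatorname{Re}(\bar z'q)=-\frac1a\operatorname{Re}(\bar z'y)=-\frac{(|y|^2)'}{2a}-|y|^2.
\end{align*}
The time integral of this expression is nonpositive. Thus $\int_0^t|X'|^2\dd s\le\int_0^tF\cdot X'\dd s$, which implies \eqref{3.energy}.

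Now we restart the solution on $(-\infty,0]$ at times $s<0$. Lemma \ref{lem.bar} shows that $|\delta_yX|\le C\sqrt{1+y}/\ell(y)$ everywhere. By \eqref{3.phis},
\begin{align*}
  |\phi_s(t)|\le g_s(t):=C\int_0^\infty\frac{|\delta_yX(s)|}{(1+t+y)^2}\dd y\le\frac{C}{\sqrt{1+t}\,\log(e+t)}.
\end{align*}
The last function is square integrable, and \eqref{3.energy} gives $\int_s^0|X'|^2\dd t\le\int_0^\infty g_s^2\dd t\le C$. Hence $X'\in L^2(-\infty,0)$, so that $\delta_yX(s)\to0$ as $s\to-\infty$ for each $y$. Dominated convergence yields $\int_0^\infty g_s^2\dd t\to0$, and we conclude that $X'=0$.
\end{proof}

\subsection*{Stability}

Let $A=C_{2K_0}+1$, with the constant of Lemma \ref{lem.bar}. Our induction hypothesis is
\begin{align}\label{H}\tag{H$_T$}
  \E\big[|X(s+t)-X(s)|\,\big|\,\F_s\big]\le A\rho(t)\quad\mbox{for }s\ge0,\ 0\le t\le T.
\end{align}
Let $\|\cdot\|_{p,s}$ be the $L^p$ norm conditional on $\F_s$. The next lemma is a form of the John--Nirenberg inequality for processes; compare \cite{Le22}.

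\begin{lemma}\label{lem.JN}
If \eqref{H} holds, then for all integers $p\ge1$,
\begin{align}
  \|\osc_{[s,s+t]}X\|_{p,s}&\le Cp\,\rho(t) &&\mbox{for }0\le t\le T, \label{3.JN1} \\
  \big\|1\wedge t^{-1/2}\osc_{[s,s+t]}X\big\|_{p,s}&\le C\sqrt p\,\ell(t)^{-3/4} &&\mbox{for }1\le t\le T. \label{3.JN2}
\end{align}
The implication from \eqref{H} to \eqref{3.JN1} is valid for any nondecreasing function $\rho>0$.
\end{lemma}

\begin{proof}
For a stopping time $\tau\in[s,s+t]$, approximation from above by discrete stopping times gives $\E[|X(s+t)-X(\tau)|\,|\,\F_\tau]\le A\rho(t)$. So the increment between two such times has conditional mean modulus at most $2A\rho(t)$. Each successive displacement by $8A\rho(t)$ therefore occurs before time $s+t$ with conditional probability at most $1/4$. It follows that $\E[\exp(\osc_{[s,s+t]}X/(C\rho(t)))|\F_s]\le2$, which gives \eqref{3.JN1}.

Dividing the interval into $p$ equal parts, we obtain the same exponential bound with $\rho(t/p)$ and $2^p$ in place of $\rho(t)$ and $2$. Hence $\|\osc_{[s,s+t]}X\|_{p,s}\le Cp\rho(t/p)$. This proves \eqref{3.JN2} for $p\le\sqrt t$. For $p>\sqrt t$, we use $1\le\sqrt p\,t^{-1/4}$.
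\end{proof}

\begin{proposition}[Stability]\label{prop.stab}
There exist $\sigma_{\rm s}\in(0,1]$ and $T_1\ge1$, independent of $\vartheta$, such that the following holds for $\sigma\le\sigma_{\rm s}$, small $\eps$, and $T_1\le T\le T_*$. Let $X,\bar X$ be solutions of class $2K_0$ with the same $W$, both satisfying \eqref{H}. Then, with the notation \eqref{3.diff},
\begin{align*}
  \int_0^{t_1}\|M\|_2\dd t\le C\int_0^{t_1}\|(R*\phi)'\|_4\dd t\quad\mbox{for }t_1\le2T.
\end{align*}
If $T=T_*$, this holds for all $t_1>0$ with a constant $C_\vartheta$.
\end{proposition}

\begin{proof}
Set $\mathbf X=(X,\bar X)$, $\xi(t,\tau)=\min\{1,|\delta_\tau\mathbf X(t)|^2/(1+\tau)\}$, and $\Phi=R*\phi$. By \eqref{3.N} and \eqref{3.diff},
\begin{align}\label{3.M}
  |M(t)|\le C\int_0^\infty w(\tau)\xi(t,\tau)\Big(|\delta_\tau\Phi(t)|
  +\int_0^t|R_\tau(u)||M(t-u)|\dd u\Big)\dd\tau.
\end{align}

{\em Step 1: The weight.} The integer $q_0\ge2$ and the number $\mu>0$ will be chosen in Step 2, and the constants in Steps 1 and 2 do not depend on them. Let $T_1\ge2^{q_0+1}$, and let $q_1$ be the integer with $T/2<2^{q_1}\le T$. For integers $q_0<q\le q_1$, we define
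\begin{align*}
  \zeta_q(s,t)=\sup_{s\le a\le b\le t}e^{-(t-a)/2^q}\min\big\{1,2^{-q/2}|\mathbf X(b)-\mathbf X(a)|\big\},
  \quad \zeta_q(t)=\zeta_q(0,t).
\end{align*}
Sums over $q$ extend over this range. The weight is
\begin{align*}
  \Lambda(t)=\exp\Big(\mu\zeta_0(t)+\sum_qq^{1/4}\zeta_q(t)^2\Big).
\end{align*}
Let $0\le s\le t$ and $u=t-s$. Splitting the increments at time $s$, we find that
\begin{align}\label{3.split}
  \zeta_q(t)\le e^{-u/2^q}\zeta_q(s)+\zeta_q(s,t),
\end{align}
which also holds for $q=0$. Since $\zeta_q\le1$ for $q>q_0$, it follows that
\begin{align}\label{3.Lam}
  \frac{\Lambda(t)}{\Lambda(s)}\le\exp\Big(\Sigma-\mu(1-e^{-u})\zeta_0(s)
  -\sum_qq^{1/4}(1-e^{-2u/2^q})\zeta_q(s)^2\Big),
\end{align}
where
\begin{align*}
  \Sigma=\mu\zeta_0(s,t)+\sum_qq^{1/4}\zeta_q(s,t)^2+2\sum_qq^{1/4}e^{-u/2^q}\zeta_q(s,t).
\end{align*}
With the intervals $I_j=[t-(j+1)2^q,t-j2^q]\cap[s,t]$, we have
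\begin{align*}
  \zeta_q(s,t)\le\sum_{j\ge0}e^{-j}\big(1\wedge2^{-q/2}\osc_{I_j}\mathbf X\big).
\end{align*}
Thus \eqref{3.JN2}, and the same decomposition for $W$, yield
\begin{align}\label{3.zeta}
  \|\zeta_q(s,t)\|_{p,s}\le C\sqrt p\,q^{-3/4}, \quad \|\zeta_0(s,t)\|_{p,s}\le Cp\sigma.
\end{align}
So the first sum in $\Sigma$ has norm at most $Cp\sum_qq^{-5/4}\le Cpq_0^{-1/4}$. In the second sum, the terms with $2^q\le u$ contribute at most $Cp\sum_{2^q\le u}q^{-1/2}e^{-u/2^q}\le Cpq_0^{-1/2}$. For $2^q>u$, estimate \eqref{3.JN1} gives
\begin{align*}
  \|\zeta_q(s,t)\|_{p,s}\le Cp2^{-q/2}\rho(u)\le Cpq^{-3/4}\Big(\frac{1+u}{2^q}\Big)^{1/4},
\end{align*}
and these terms also contribute at most $Cpq_0^{-1/2}$. Hence $\|\Sigma\|_{p,s}\le Cp(\mu\sigma+q_0^{-1/4})$. If $q_0$ is large and $\mu\sigma\le q_0^{-1/4}$, summing the exponential series leads to
\begin{align}\label{3.exp}
  \|e^\Sigma\|_{8,s}\le2, \quad \|\Lambda(t)\|_8\le2e^\mu.
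\end{align}

{\em Step 2: Contraction.} We construct a deterministic function $\Theta\le2$ such that
\begin{align}\label{3.Theta}
  \Big\|\xi(t,\tau)\frac{\Lambda(t)}{\Lambda(s)}\Big\|_{2,s}\le\Theta(\tau,t-s)
\end{align}
and such that $\mathfrak m=\int_0^\infty w(\tau)\int_0^{t_1}|R_\tau(u)|\Theta(\tau,u)\dd u\dd\tau$ is as small as we wish. By \eqref{3.exp}, the value $2$ is always admissible. We distinguish three ranges of $\tau$.

Let $2^{q-1}<\tau\le2^q$ with $q_0<q\le q_1$. Then $\xi(t,\tau)\le C\zeta_q(t)^2\le C(\zeta_q(s)^2+\zeta_q(s,t)^2)$. We use \eqref{3.Lam}--\eqref{3.exp} and the inequality $xe^{-ax}\le1/a$ to see that the left-hand side of \eqref{3.Theta} is at most
\begin{align*}
  \frac{C}{q^{1/4}(1-e^{-2u/2^q})}+Cq^{-3/2}\le Cq^{-1/8}\quad\mbox{for }u\ge2^qq^{-1/8}.
\end{align*}
For smaller $u$, we take $\Theta=2$. By \eqref{3.R}, each of the two regions contributes at most $C2^qq^{-9/8}$ to the $u$-integral. Since $\int_{2^{q-1}}^{2^q}w\dd\tau\le C2^{-q}$, the total contribution to $\mathfrak m$ is at most $Cq_0^{-1/8}$.

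Let $\tau\le2^{q_0}$. We apply Lemma \ref{lem.small} with $T_0=2^{q_0}$ and $\omega=q_0^{-2}$. It shows that $\xi(t,\tau)\le\omega+\zeta_0(t)/\alpha$. By \eqref{3.split}--\eqref{3.exp}, the left-hand side of \eqref{3.Theta} is at most
\begin{align*}
  C\Big(\omega+\frac{1}{\alpha\mu(1-e^{-u})}+\frac\sigma\alpha\Big).
\end{align*}
We choose $\mu=1/(\alpha\omega^2)$ and $\sigma_{\rm s}=\min\{1,\alpha\omega,q_0^{-1/4}/\mu\}$. Then we may take $\Theta\le C\omega$ for $u\ge\omega$. Since $|R_\tau|\le1$ and $\int_0^\infty|R_\tau|\dd u\le2\tau$, the contribution to $\mathfrak m$ is at most $C\omega\int_0^{T_0}(1+\tau)w\dd\tau\le C/q_0$.

Finally, let $\tau>2^{q_1}$ and take $\Theta=2$. The integral
\begin{align*}
  I=\int_{T/2}^\infty\min\{\tau,t_1\vee T\}w(\tau)\dd\tau
\end{align*}
is bounded by $C$ if $t_1\le2T$ and by $C_\vartheta$ if $T=T_*$. By \eqref{3.R}, the contribution to $\mathfrak m$ is at most $CI/\ell(T)$.

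Altogether, $\mathfrak m\le C(q_0^{-1/8}+I/\ell(T))$. This is small if $q_0$ and then $T_1$ are chosen large and $\eps$ is small.

{\em Step 3: Conclusion.} The function $y(t)=\|\Lambda(t)M(t)\|_2$ is locally bounded, because the drifts are bounded and hence $|M(t)|\le Ct$. We multiply \eqref{3.M} by $\Lambda(t)$ and apply Minkowski's inequality. Since $\Lambda(s)M(s)$ is $\F_s$-measurable, \eqref{3.exp} and \eqref{3.Theta} give
\begin{align*}
  y(t)\le C\int_0^\infty w(\tau)\Big(e^\mu\|\xi(t,\tau)\|_8\int_{(t-\tau)_+}^t\|\Phi'\|_4\dd s
  +\int_0^t|R_\tau(u)|\Theta(\tau,u)y(t-u)\dd u\Big)\dd\tau.
\end{align*}
By \eqref{3.JN2}, $\|\xi(t,\tau)\|_8\le C\ell(\tau)^{-3/2}$ for $\tau\le T$, and $\int_0^T\tau w\ell^{-3/2}\dd\tau\le C$ since $T\le1/\eps$. Integration in $t$ yields
\begin{align*}
  \int_0^{t_1}y\dd t\le Ce^\mu(1+I)\int_0^{t_1}\|\Phi'\|_4\dd t+C\mathfrak m\int_0^{t_1}y\dd t.
\end{align*}
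We absorb the last term and use $\Lambda\ge1$.
\end{proof}

\subsection*{The effective noise}

Let $X^\circ=X^\circ[W]$ be the solution to \eqref{3.X} with $F=0$. The effective noise is
\begin{align*}
  Z=Z[W]=\sigma W+\int_0^\cdot N[X^\circ]\dd s=X^\circ+k*X^\circ.
\end{align*}
Both processes are equivariant under orthogonal transformations of $W$. In particular, they are centered. We show that $Z$ has almost independent increments. For this, we need the time regularity of the memory force.

\begin{lemma}\label{lem.psi}
Let $t\ge1$, $v=t\wedge\eps^{-1}$, and let $X$ be a process with $\|\delta_hX(u)\|_4\le C_1\sqrt{1+h}$ for $h\le v$, $u\le t$. Set $\psi(u)=\int_0^\infty G(u+y,X(u)+z(y))\dd y$ for $u\ge0$, where $z$ is any measurable random function. Then $\int_0^t\|\delta_h\psi\|_4\dd u\le C(1+C_1)(1+h)^{1/4}v^{1/4}$ for $h\le v$.
\end{lemma}

\begin{proof}
Since $|\psi(u)|\le K_0(1+u)^{-1/2}$, the range $u\le2(1+h)$ contributes at most $C\sqrt{1+h}$. For $u>2(1+h)$, \eqref{3.G} gives
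\begin{align*}
  \|\delta_h\psi(u)\|_4\le Ce^{-c\eps u}\Big(\frac{h}{u^{3/2}}+\frac{C_1\sqrt{1+h}}{u}\Big)
  \le C(1+C_1)e^{-c\eps u}\frac{(1+h)^{1/4}}{u^{3/4}},
\end{align*}
and the claim follows by integration.
\end{proof}

\begin{lemma}\label{lem.block}
Let $\sigma$, $\eps$, $T$ be as in Proposition \ref{prop.stab}, and let $X^\circ$ satisfy \eqref{H}. Then, for $h\ge1$ and integers $\nu\ge1$,
\begin{align}
  & \Big\|Z(\nu h)-\sum_{j=0}^{\nu-1}Z[\theta_{jh}W](h)\Big\|_2\le C\ell(h)^{-3/8}\sqrt{\nu h}, \label{3.block} \\
  & \|Z(s+t)-Z(s)\|_2\le C\sqrt{1+t}, \qquad \|X^\circ(t)\|_2\le C\sqrt{1+t}/\ell(t), \label{3.Z}
\end{align}
provided that $\nu h\le2T$ and $s+t\le2T$. These restrictions are not needed if $T=1/\eps$.
\end{lemma}

\begin{proof}
Let $t\ge1$ and $v=t\wedge\eps^{-1}$. We claim that
\begin{align}\label{3.add}
  \big\|Z(s+t)-Z(s)-Z[\theta_sW](t)\big\|_2\le C\sqrt v\,\ell(v)^{-11/8}.
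\end{align}
The random variable on the left equals $\int_0^t(M_1+M_2)\dd u$, where
\begin{align*}
  M_1=N[X^\circ](s+\cdot)-N[\theta_sX^\circ], \quad M_2=N[\theta_sX^\circ]-N\big[X^\circ[\theta_sW]\big].
\end{align*}
Cutting intervals into pieces of length at most $T$, we infer from \eqref{3.JN1} that $\|\delta_\tau X^\circ\|_6\le C(1+\eps\tau)\rho(\tau)$ on $[0,s+t]$. Only lags $\tau>u$ contribute to $M_1(u)$, and $|N(\tau,x)|\le Cw(\tau)|x|^3/(1+\tau)$. Together with \eqref{3.G} and \eqref{3.phis}, this gives
\begin{align*}
  \|M_1(u)\|_2\le\frac{Ce^{-c\eps u}}{\sqrt{1+u}\,\ell(u)^{9/4}}, \quad
  \|\phi_s(u)\|_4\le\frac{Ce^{-c\eps u}}{\sqrt{1+u}\,\ell(u)^{3/4}}.
\end{align*}
The first bound suffices for $M_1$. The second one shows that $\int_0^t\|\phi_s\|_4\dd u$ and $\int_0^t\|\delta_h\phi_s\|_4\dd u$ are at most $C\sqrt v\,\ell(v)^{-3/4}$. Taking the geometric mean with the bound of Lemma \ref{lem.psi}, we see that $\phi_s$ satisfies \eqref{3.reg} with $Q=C\sqrt v\,\ell(v)^{-3/8}$. The processes $\theta_sX^\circ$ and $X^\circ[\theta_sW]$ satisfy \eqref{H} for the shifted filtration, and their forces differ by $\phi_s$. So Proposition \ref{prop.stab} and Lemma \ref{lem.R} bound $M_2$, and \eqref{3.add} follows.

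Let $\mathcal D_\nu[W]$ be the random variable in \eqref{3.block}. Up to the error \eqref{3.add} with $t=\nu'h$, the variable $\mathcal D_{\nu+\nu'}[W]$ is the sum of $\mathcal D_\nu[W]$ and $\mathcal D_{\nu'}[\theta_{\nu h}W]$, which are independent and centered. Hence $d_j=\max_{\nu\le2^j}\|\mathcal D_\nu\|_2/\sqrt{\nu h}$, with the maximum over admissible $\nu$, satisfies $d_0=0$ and
\begin{align*}
  d_{j+1}\le d_j+C\ell(2^jh)^{-11/8}\min\{1,(\eps2^jh)^{-1/2}\}.
\end{align*}
Summation over $j$ proves \eqref{3.block}.

For $t\le2$, the first bound in \eqref{3.Z} follows from $\|N[X^\circ]\|_2\le C$. For larger $t$, it follows from \eqref{3.add} and from \eqref{3.block} with $h\in[1,2]$. The second bound is a consequence of \eqref{3.R} and
\begin{equation*}
  X^\circ(t)=(Z-r*Z)(t)=R(t)Z(t)+\int_0^tr(u)\delta_uZ(t)\dd u. \qedhere
\end{equation*}
\end{proof}

We can now close the induction.

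\begin{proposition}\label{prop.apriori}
There exists $\sigma^*\in(0,\sigma_{\rm s}]$, independent of $\vartheta$, such that for $\sigma\le\sigma^*$ and small $\eps$, every solution of class $K_0$ satisfies \eqref{H} with $T=T_*$, and
\begin{align}\label{3.apriori}
  \E\big[|X(s+t)-X(s)|\,\big|\,\F_s\big]\le C\sqrt{1+t}/\ell(t)\quad\mbox{for }s\ge0,\ t\le T_*.
\end{align}
For $X=X^\circ$, estimate \eqref{3.apriori} holds for all $t\ge0$.
\end{proposition}

\begin{proof}
Suppose that $X$ and $X^\circ$ satisfy \eqref{H} for some $T\in[T_1,T_*]$. We prove \eqref{3.apriori} for $t\le2T\wedge T_*$. For $t\le1$, it holds since the drift is bounded. Let $t>1$, and let $\mathcal E\in\F_s$ have positive probability. Under the conditional measure $\mathbb P(\cdot|\mathcal E)$, Proposition \ref{prop.stab} applies to $\theta_sX$ and $\bar X=X^\circ[\theta_sW]$. The difference of their forces satisfies $|\phi(u)|\le2K_0(1+u)^{-1/2}$ on $[0,t]$. Since $(R*\phi)'=\phi-r*\phi$, we obtain $\int_0^t\|M\|_2\dd u\le C\sqrt t$. Then \eqref{3.diff} gives
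\begin{align*}
  \frac1t\int_0^t\|\theta_sX-\bar X\|_2\dd u\le\frac{C\sqrt t}{t}\int_0^tR\dd u\le\frac{C\sqrt t}{\ell(t)}.
\end{align*}
The process $\bar X$ is independent of $\mathcal E$ and obeys \eqref{3.Z}. So there exists $u\in[t/2,t]$ with
\begin{align*}
  \E\big[|X(s+u)-X(s)|\,\big|\,\mathcal E\big]\le C\sqrt{1+t}/\ell(t).
\end{align*}
Since $\mathcal E\in\F_{s+u}$, we can repeat the argument on $[s+u,s+t]$, and continue until the remaining length is at most one. This length is at least halved in each step, so the bounds sum to $C\sqrt{1+t}/\ell(t)$. As $\mathcal E$ is arbitrary, \eqref{3.apriori} follows, with $C$ independent of $T$ and $\vartheta$.

Fix $T_2\ge T_1$ such that $\log(e+T_2)^{1/4}\ge C/A$, and let $\eps$ be so small that $T_2\le T_*$. For $T\ge T_2$, we have shown that \eqref{H} extends from $T$ to $2T\wedge T_*$, for both $X$ and $X^\circ$. To start the induction, we compare $\theta_sX$ pathwise with the solution that has the same force and no noise. Lemma \ref{lem.bar} and Gronwall's lemma give
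\begin{align*}
  |\theta_sX(t)|\le(A-1)\rho(t)+\sigma e^{CT_2}\sup_{[0,T_2]}|\theta_sW|\quad\mbox{for }t\le T_2.
\end{align*}
Since $\rho\ge1$, \eqref{H} holds with $T=T_2$ if $\sigma^*$ is small.

For $X=X^\circ$, we may take $\vartheta=1$, and $\phi=\phi_s$ obeys the above bound for all times. Proposition \ref{prop.stab} and Lemma \ref{lem.block} with $T=1/\eps$ show that the first part of the proof applies to every $t$.
\end{proof}

From now on, $\sigma\le\sigma^*$. We combine \eqref{3.apriori} with Lemma \ref{lem.JN} and cut long intervals into pieces of length $T_*$. This shows that a solution of class $K_0$ satisfies
\begin{align}\label{3.osc}
  \|\osc_{[s,s+u]}X\|_4\le C_\vartheta(1+\eps u)\sqrt{1+u}/\ell(u)\quad\mbox{for all }s,u\ge0.
\end{align}
For $X^\circ$, the factor $1+\eps u$ can be omitted. Define
\begin{align*}
  J[X](t)=\int_0^\infty k(u)\delta_uX(t)\dd u, \quad\mbox{so that}\quad \gamma X=X+k*X+J[X].
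\end{align*}
Covering $[0,S]$ by intervals of length $1+u$, we see that $\|\sup_{[0,S]}|\delta_uX|\|_4$ is bounded by $C(1+S/(1+u))^{1/4}$ times the right-hand side of \eqref{3.osc}. Since $k(u)\le Ce^{-c\eps u}/(1+u)$, it follows that
\begin{align}\label{3.J}
  \big\|\sup\nolimits_{[0,S]}|J[X]|\big\|_4\le C_\vartheta(S/\eps)^{1/4}/L\quad\mbox{for }S\ge1/\eps.
\end{align}

\begin{lemma}\label{lem.clt}
There exists $\bar\sigma\ge\sigma$ such that $S^{-1/2}Z(S\,\cdot)\Rightarrow\bar\sigma B$ as $\eps\to0$, for any choice of $S=S_\eps\ge1/\eps$.
\end{lemma}

\begin{proof}
Fix $h\ge1$. By Gronwall's lemma, $Z(h)$ converges pathwise as $\eps\to0$ to the variable defined with $\eps=0$. The convergence also holds in $L^2$, since $|Z(h)|\le C_h(1+\sup_{[0,h]}|W|)$. By symmetry, the limit has covariance $s_h^2h\,{\rm Id}$ for some $s_h\ge0$. Letting $\eps\to0$ in \eqref{3.block} gives $|s_{\nu h}-s_h|\le C\log(e+h)^{-3/8}$. Hence $s_{2^j}$ converges to some $\bar\sigma$ as $j\to\infty$.

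The blocks in \eqref{3.block} are independent and identically distributed. By Lindeberg's theorem, their rescaled partial sums converge to $s_hB$ in the sense of finite-dimensional distributions. Using \eqref{3.block} and \eqref{3.Z} and letting $h=2^j\to\infty$, we find that the finite-dimensional distributions of $S^{-1/2}Z(S\,\cdot)$ converge to those of $\bar\sigma B$. The second moments converge as well.

For tightness, we write $Z=\gamma X^\circ-J[X^\circ]$. The second term is negligible by \eqref{3.J}. For fixed $a\in(0,1)$ and small $\eps$, we have $\gamma\le C\ell(aS)$, so \eqref{3.osc} gives $\E(\osc_{[s,s+aS]}\gamma X^\circ)^4\le Ca^2S^2$ uniformly in $s$. A union bound over $O(1/a)$ intervals proves tightness.

It remains to show that $\bar\sigma\ge\sigma$. Let $t=1/\eps$, let $\mathbf e$ be a unit vector, and set $\mathcal I=\mathbf e\cdot\int_0^tN[X^\circ]\dd s$. Adding the drift $a\mathbf e$ to $W$ amounts to applying the constant force $\sigma a\mathbf e$. For small $a$, the corresponding solution is of class $K_0$, and the force satisfies \eqref{3.reg} with $v=t$ and $Q=|a|t$. The Cameron--Martin formula, Proposition \ref{prop.stab}, and Lemma \ref{lem.R} give
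\begin{align*}
  \big|\E\big[\mathcal I\big(e^{a\mathbf e\cdot W(t)-a^2t/2}-1\big)\big]\big|\le C|a|t/L.
\end{align*}
Dividing by $|a|$ and letting $a\to0$, we obtain $\E[(\mathbf e\cdot Z(t))(\mathbf e\cdot W(t))]=\sigma t+O(t/L)$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.fric}]
Set $Z_\eps(t)=\sqrt\eps Z(t/\eps)$. Then (a) follows from \eqref{3.Z} and Lemma \ref{lem.clt}. The rescaled solution to \eqref{3.macro} solves \eqref{3.X} with the force
\begin{align*}
  \phi(t)=\sqrt\eps F(\eps t)+\psi(t), \quad \psi(t)=\int_0^\infty G(t+y,X(t))\dd y.
\end{align*}
It is of class $K_0$ if $\vartheta$ is small, depending on $K$. So (b) follows from \eqref{3.osc}.

For (c), we have $|\psi|\le k|X|$, and \eqref{3.osc} gives $\int_0^\infty\|\psi\|_4\dd t\le C\eps^{-1/2}/L$. By Lemma \ref{lem.psi} and the hypotheses on $F$, the force $\phi$ satisfies \eqref{3.reg} with $t=S/\eps$, $v=1/\eps$, and $Q=CS\eps^{-1/2}$. Proposition \ref{prop.stab} with $\bar X=X^\circ$ and Lemma \ref{lem.R} yield $\int_0^{S/\eps}\|M\|_2\dd t\le CS\eps^{-1/2}/L$. By \eqref{3.int},
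\begin{align*}
  \gamma X=Z+\int_0^\cdot(\phi+M)\dd s+J[X].
\end{align*}
We use \eqref{3.J} on $[0,S/\eps]$ and multiply by $\sqrt\eps$ to return to the original variables.
\end{proof}


\section{A single walker in higher dimensions}\label{sec.three}

For $d\ge3$, the rescaled coupling is of order $L$. Large increments are then so rare that they do not occur during the observation time, and a truncation suffices. The initial data of Theorem \ref{thm.three} amount to extending the integral in \eqref{3.macro} over $(0,\infty)$, with $X(t)=X(0)$ for $t<0$. We adopt this convention whenever $d\ge3$.

\begin{proposition}\label{prop.three}
Let $d\ge3$, $\sigma\ge0$, $T>0$, and let $X$ solve \eqref{3.macro} with $|F|\le K$. With probability tending to one, $|X(t)-X(s)|\le L^{-1/4}\sqrt{\eps+|t-s|}$ for all $s,t\le LT$. Moreover,
\begin{align*}
  \sup_{t\le LT}\Big|X(t)-X(0)-\frac{1}{\kappa L}\int_0^tF\dd s\Big|\to0\quad\mbox{in probability}.
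\end{align*}
\end{proposition}

\begin{proof}
The constants may now depend on $d$, $\sigma$, $T$, and $K$. Rescaling gives \eqref{3.X} with the force $\sqrt\eps F(\eps t)$ and with
\begin{align*}
  w_i(\tau)=\frac{L\beta_ie^{-\eps\lambda_i\tau}}{2(4\pi)^{d/2}(1+D_i\tau)^{1+d/2}}.
\end{align*}
We define $w$, $k$, $N$, $R$, $\gamma$, and $J$ as before. Then $\gamma/L\to\kappa$ and $\int_0^\infty(1+\tau)w\dd\tau\le CL$. The kernel $k$ is again completely monotone, and \eqref{3.Rk} gives $R(t)\le(1+cL(t\wedge1))^{-1}$. By monotonicity, $\int_0^\infty|R_\tau|^p\dd u\le2\int_0^\tau R^p\dd u$ for $p=1,2$. Hence
\begin{align}\label{4.R}
  \|R_\tau\|_{L^1}\le C\frac{\tau+\log L}{L}, \quad
  \|R_\tau\|_{L^2}^2\le C\min\Big\{\tau,\frac1L+\frac{\tau}{L^2}\Big\}.
\end{align}

In \eqref{3.int}, we replace $N(\tau,x)$ by $N(\tau,P_\tau x)$, where $P_\tau$ is the projection onto the centered ball of radius $L^{-1/4}\sqrt{1+\tau}$. The new function is odd in $x$ and has Lipschitz constant at most $CL^{-1/2}w(\tau)$. For two solutions to the truncated equation, \eqref{3.diff} gives $|M|\le\Pi*(|\phi|+|M|)$, where
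\begin{align*}
  \Pi=CL^{-1/2}\int_0^\infty w(\tau)|R_\tau|\dd\tau, \quad \|\Pi\|_{L^1}\le CL^{-1/2}\log L\to0.
\end{align*}
Therefore, pathwise and for small $\eps$,
\begin{align}\label{4.M}
  \|M\|_{L^p(0,t)}\le2\|\Pi\|_{L^1}\|\phi\|_{L^p(0,t)}\le\|\phi\|_{L^p(0,t)}, \quad p=2,\infty.
\end{align}

Let $X^\circ$ solve the truncated equation without force. Shifting $W$ by a Cameron--Martin path $h$ amounts to the force $\sigma h'$. By \eqref{4.M}, it changes $\delta_\tau X^\circ(t)$ by at most $2\sigma\|R_\tau\|_{L^2}\|h'\|_{L^2}$. A centered Wiener functional with Cameron--Martin Lipschitz constant one has $L^p$ norm at most $C_p$ \cite[Sec.~4.5]{Bog98}. Since $X^\circ$ is odd in $W$, we obtain $\|\delta_\tau X^\circ(t)\|_p\le C_p\|R_\tau\|_{L^2}$ for every $p<\infty$. For $\tau\le1$, this is at most $C_p\tau^{1/8}L^{-3/8}$. Kolmogorov's criterion then bounds the $L^p$ norm of the oscillation on a unit interval by $C_pL^{-3/8}$. The interval $[0,LT/\eps]$ contains at most $CL^3$ integers. By a union bound over unit intervals and pairs of integers, with $p$ large, the event
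\begin{align}\label{4.good}
  |\delta_\tau X^\circ(t)|\le L^{-1/3}\big(1+\sqrt{\tau/L}\big)\quad\mbox{for all }\tau\ge0,\ t\le LT/\eps
\end{align}
has probability tending to one.

Let $X^\circ+U$ solve the truncated equation with the force $\phi(t)=\sqrt\eps F(\eps t)$. By \eqref{4.R} and \eqref{4.M}, for $t\le LT/\eps$,
\begin{align}\label{4.U}
  |\delta_\tau U(t)|\le C\sqrt\eps\,\frac{\tau\wedge t+\log L}{L}\le CL^{-1/2}\sqrt{1+\tau}.
\end{align}
On the event \eqref{4.good}, the truncation is therefore inactive, and $X=X^\circ+U$ by uniqueness. This proves the first claim. For the second one, \eqref{4.good} gives $\sqrt\eps|X^\circ|\le CL^{-1/3}$, and we have $\gamma U=\int_0^\cdot(\phi+M)\dd s+J[U]$. By \eqref{4.M} and \eqref{4.U},
\begin{align*}
  \frac{\sqrt\eps}{\gamma}\Big(\int_0^{LT/\eps}|M|\dd s+|J[U]|\Big)
  \le C\|\Pi\|_{L^1}+\frac{C}{\gamma\sqrt L}\int_0^\infty k(u)\sqrt{\eps(1+u)}\dd u\to0,
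\end{align*}
since the last integral is at most $CL$. It remains to use $\gamma/L\to\kappa$.
\end{proof}


\section{Proof of the main results}\label{sec.proof}

We first remove the singularity of the interaction between different walkers. Given $r_1>0$, let $\chi(\tau,x)$ be a smooth function that vanishes if $\tau\le1/2$ and $|x|\le r_1/2$ and that equals one if $\tau\ge1$ or $|x|\ge r_1$. Set
\begin{align*}
  H_{jl}^\eps(\tau,x)=\chi(\tau,x)\sum_{i=1}^nb_{ji}a_{il}e^{-\lambda_i\tau}\na p_{\eps+D_i\tau}(x).
\end{align*}
Uniformly in $\eps\in[0,1]$, this kernel and its first two $x$-derivatives are bounded by $Ce^{-c\tau}$, and $|H_{jl}^\eps-H_{jl}^0|\le C\eps e^{-c\tau}$. In the {\em modified system}, the cone $X_j$ solves \eqref{3.macro} with $\beta_i=\beta_{ji}$ and
\begin{align}\label{5.F}
  F_j(t)=f_j+\sum_{i=1}^nb_{ji}e^{-\lambda_it}(p_{D_it}*\na c_i^0)(X_j(t))
  +\sum_{l\neq j}\int_0^tH_{jl}^\eps\big(\tau,X_j(t)-X_l(t-\tau)\big)\dd\tau.
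\end{align}
We set $X_l=x_l$ for negative times, and the integral extends over $(0,\infty)$ if $d\ge3$. The self-interaction is unchanged. By Duhamel's formula and pathwise uniqueness, the modified system agrees with \eqref{1.X}--\eqref{1.c} as long as
\begin{align}\label{5.sep}
  |X_j(t)-X_l(t-\tau)|\ge r_1\quad\mbox{for all }j\le g,\ l\ne j,\ 0\le\tau\le1.
\end{align}
The forces $F_j$ are bounded uniformly in $\eps$. The function
\begin{align*}
  \tilde V_j(y)=f_j+\sum_{l\ne j}\int_0^\infty H^0_{jl}(\tau,y_j-y_l)\dd\tau
\end{align*}
belongs to $C_b^2$ and equals $V_j$ where all distances are at least $r_1$. Furthermore,
\begin{align}\label{5.V}
  |F_j(t)-\tilde V_j(X(t))|\le C\Big(\eps+e^{-ct}+\int_0^\infty e^{-c\tau}|X(t)-X(t-\tau)|\dd\tau\Big).
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.two}]
Let $\sigma_j^*$, $\bar\sigma_j$, $\gamma_j$, and $Z_{j,\eps}$ be given by Proposition \ref{prop.fric}. They do not depend on $r_1$, and the processes $Z_{j,\eps}$ are independent. Part (b) of that proposition applies to every cone of the modified system. By \eqref{5.F}, it implies that $\|F_j(t+h)-F_j(t)\|_4\le C\sqrt{\eps+h}$ for $h\le1$. So part (c) applies as well.

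(i) Let $2r_1=\min_{j\ne l}|x_j-x_l|$. By (b), $X_j\to x_j$ in probability, uniformly on bounded time intervals. On such intervals, \eqref{5.sep} therefore holds with probability tending to one, and $F_j\to F_j^0$ uniformly in probability. The claim follows from (a) and (c).

(ii) Let $2r_1$ be the minimal distance between the components of $Y$ on $[0,T]$. By (b), the $L^2$ norm of \eqref{5.V} is at most $C(e^{-ct}+1/L)$. We apply (c) with $S=LT$ and use $\gamma_j=\kappa_jL+O(1)$ to find that
\begin{align}\label{5.eq}
  \kappa_j\big(X_j(Lt)-x_j\big)=\int_0^t\tilde V_j(X(Ls))\dd s+\frac{Z_{j,\eps}(Lt)+E_j(t)}{L},
\end{align}
where $\sup_{[0,T]}|E_j|$ is bounded in probability. By (a), $L^{-1/2}Z_{j,\eps}(L\,\cdot)\Rightarrow\bar\sigma_jB_j$. Gronwall's lemma shows that $\Xi^\eps=\sqrt L(X(L\,\cdot)-Y)$ is bounded in probability in $C([0,T])$. In particular, \eqref{5.sep} holds on $[0,LT]$ with probability tending to one. Taylor's formula gives
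\begin{align*}
  \kappa_j\Xi_j^\eps(t)=\int_0^tDV_j(Y)\Xi^\eps\dd s+L^{-1/2}Z_{j,\eps}(Lt)+o(1),
\end{align*}
uniformly in probability. The solution to this linear equation depends continuously on the driving path, and so $\Xi^\eps\Rightarrow\Xi$.

(iii) For $m=1$, there is no modification, and $|F_1(t)-f_1|\le Ce^{-ct}$. We divide (c) with $S=t$ by $\gamma_1t$, use the moment bound in (a), and let $t\to\infty$. Since $1/\gamma_1=1/(\kappa_1L)+O(L^{-2})$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.three}]
We choose $r_1$ as in (ii) above. Proposition \ref{prop.three} and \eqref{5.V} give
\begin{align}\label{5.eq2}
  \kappa_j\big(X_j(Lt)-x_j\big)=\int_0^t\tilde V_j(X(Ls))\dd s+o(1),
\end{align}
uniformly on $[0,T]$ in probability. Gronwall's lemma proves the claim for the modified system. Then \eqref{5.sep} holds with probability tending to one, which transfers the claim to \eqref{1.X}--\eqref{1.c}.
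\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.wire}]
Let $r_1=r_0/2$, and let $t_l$ be the deactivation time of walker $l$, with $t_l=\infty$ for a soma. We insert the factor $1_{\{t-\tau<t_l\}}$ in the integral in \eqref{5.F}. We let each $X_j$ solve \eqref{3.macro} for all times, so that the actual position, which enters the contact rule, is $X_j(t\wedge t_j)$. This system is constructed successively between the stopping times $t_l$.

The new lower limit of integration, $(t-t_l)_+$, is adapted and $1$-Lipschitz in $t$. So the forces keep their bound and their time regularity, and Propositions \ref{prop.fric} and \ref{prop.three} apply as before. They show that the largest oscillation of $X$ on a unit interval in $[0,LT]$ tends to zero in probability; for $d=2$, its $L^4$ norm is $O(L^{-3/4})$. An active cone has distance at least $r_0$ from the actual position of every other walker. Hence, with probability tending to one, the cutoff $\chi$ never affects an active cone.

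Replacing $1_{\{t-\tau<t_l\}}$ by $1_{\{t<t_l\}}$ changes the time integral of $F_j$ by at most a constant. Therefore \eqref{5.eq2} holds in all dimensions $d\ge2$, with the $l$th term of $\tilde V_j$ multiplied by $1_{\{Ls<t_l\}}$. By Gronwall's lemma, $X(L\,\cdot)$ stays uniformly close, until its first contact, to the solution of $\kappa_jy_j'=\tilde V_j(y)$ with all cones active. If $Y$ has no contact in $[0,T]$, we are done. Otherwise, the first contact of $Y$ is simple and transversal. So, with probability tending to one, the first contact of $X(L\,\cdot)$ concerns the same pair, and its time and the positions at that time converge to those of $Y$. At this moment, the remaining active cones of $Y$ have distance greater than $r_0$ from all other walkers. We repeat the argument with the reduced set of active cones. It ends after at most $g$ contacts.
\end{proof}


\end{document}
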